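# On Time Optimal Control of the Wave Equation and the Convergence of Semi-smooth Newton Methods as the Regularization Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Wachsmuth proved local superlinear convergence of a semi-smooth Newton method for regularized time optimal control of the wave equation, with the final time and the regularization parameter $\varepsilon>0$ held fixed. This result is extended in two directions. First, for an open control domain, under observability and strict feasibility, their iteration is shown to converge locally superlinearly also for $\varepsilon=0$, and a safeguarded version converges globally at a linear rate independent of $\varepsilon$. Second, a Newton method for the unregularized problem with free final time is given. For every feasible problem its time iterates increase to the minimal time. R-linear and quadratic rates are proved under observability, nondegeneracy and transversality conditions. If the control acts on the whole domain and the target is zero, the linear rate holds for every initial state other than a single eigenmode, and the quadratic rate holds for an open and dense set of initial states.

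**Keywords.** Time optimal control, wave equation, semi-smooth Newton method, observability, global convergence, quadratic convergence.

## 1 Introduction

We study Newton methods for the problem

$$(\tilde P)\qquad\begin{cases}\min\ \tau\quad\text{subject to }\tau\ge0,\\ y_{tt}-\Delta y=\chi_\omega u\ \text{ in }(0,\tau)\times\Omega,\qquad y=0\ \text{ on }(0,\tau)\times\partial\Omega,\\ (y,y_t)(0)=\mathbf y_0,\qquad (y,y_t)(\tau)=\mathbf z,\\ \|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.e. }t\in(0,\tau).\end{cases}$$

The domain $\Omega\subset\mathbb R^n$ is bounded with $C^2$ boundary, $\omega\subset\Omega$ has positive measure, $\gamma>0$, and $\mathbf y_0,\mathbf z\in H^1_0(\Omega)\times L^2(\Omega)$.

Kunisch and Wachsmuth [11] add a control cost of weight $\varepsilon$, penalize the terminal condition with weight $1/\varepsilon$, and use three nested loops, in $\varepsilon$, in $\tau$ and in $u$. Their convergence theorem [11, Theorem 4.6] concerns the innermost loop: for fixed $\tau$ and $\varepsilon>0$, the semi-smooth Newton method converges locally superlinearly. It gives no information as $\varepsilon\to0$ and does not cover the iteration in $\tau$. We prove the following.

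1. *Fixed final time.* Let $\omega$ be open, let the equation be observable in time $\tau$, and let $\mathbf z$ be reachable at time $\tau$ with a control bound smaller than $\gamma$. Then the iteration of [11] is locally superlinearly convergent for every $\varepsilon\ge0$, and a safeguarded version converges globally at a linear rate independent of $\varepsilon$ (Theorems 4.2 and 4.4).

2. *Free final time.* We give a method for $(\tilde P)$ itself, with a single loop and one Newton system per step. Whenever $(\tilde P)$ is feasible, its time iterates increase to the globally minimal time $\tau^*$, from any starting direction (Theorem 5.2).

3. *Rates.* Let $\omega$ be open, let the equation be observable in time $\tau^*$, and let $\mathbf z$ have one additional derivative. If the optimal adjoint state on $\omega$ has only simple zeros in time, is not a standing wave, and satisfies a weak transversality condition, then the convergence is R-linear (Theorem 5.4). If moreover it has no zeros and transversality is strict, then the convergence is quadratic (Theorem 5.5).

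4. *Verification of the hypotheses.* For $\omega=\Omega$ and $\mathbf z=0$, the linear rate holds for every $\mathbf y_0$ that is not a single eigenmode, and the quadratic rate holds for an open and dense set of $\mathbf y_0$ (Theorem 5.6).

The approach is as follows. In [11] the Newton systems are invertible because of the regularization. Without it, observability is the natural substitute. However, where the constraint is active, the Newton derivative only sees the part of an adjoint state that is orthogonal to the current control. We show that this part still satisfies an observability inequality (Theorem 3.3). The reason is that two waves which are proportional on $\omega$ at every instant have a locally constant ratio, unless they are standing waves there.

For strongly convex control problems, Wachsmuth [19] proved global and superlinear convergence of a damped Newton method applied to the dual problem, following Hinze and Vierling [8]. That analysis relies on a fixed control cost and a quadratic tracking term, neither of which is present in $(\tilde P)$. Rates expressed through the measure of almost active sets go back to Ulbrich [18]; see also [8, 16]. Corollary 4.3(a) is modelled on the mesh independence result of [7].

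For ordinary differential equations, a semi-smooth Newton method for regularized time optimal problems is analyzed in [9]. Our time update by separating hyperplanes is that of Neustadt [15] and Eaton [3]; see [17] for later work on their method. Newton iterations on a scalar value function, with a control problem solved in each step, are used in [5] for one-dimensional vibrating systems and in [2] for parabolic equations. We take the shift of the Newton operator by the norm of the gradient from [13], and the counting argument in Theorem 5.4 follows the pattern used for path-following methods [14]. For optimality conditions and the bang-bang property for wave equations, see [4, 6, 10, 12]. We know of no earlier convergence rate for a Newton method applied to $(\tilde P)$ in arbitrary space dimension.

Section 2 fixes the setting, and Section 3 contains the observability estimates. The fixed time problems are treated in Section 4 and the time optimal problem in Section 5.

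## 2 Preliminaries

### 2.1 Abstract formulation

Let $X=H^1_0(\Omega)\times L^2(\Omega)$, with energy inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and unit sphere $\Sigma$. The inner product and norm of $L^2(\omega)$ are $(\cdot,\cdot)$ and $|\cdot|$, and $L^p$ abbreviates $L^p(0,\tau;L^2(\omega))$. The letters $c,C$ denote positive constants that may change from line to line. Set

$$\mathbf A=\begin{pmatrix}0&I\\ \Delta&0\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}0\\ \chi_\omega\end{pmatrix},\qquad D(\mathbf A)=(H^2(\Omega)\cap H^1_0(\Omega))\times H^1_0(\Omega).$$

The operator $\mathbf A$ is skew-adjoint with bounded inverse, and $e^{t\mathbf A}$ is a unitary group. We do not rescale time. Define

$$q_\xi(t)=\mathbf B^*e^{t\mathbf A}\xi,\qquad S_\tau u=\int_0^\tau e^{-t\mathbf A}\mathbf Bu(t)\,dt,\qquad d(\tau)=e^{-\tau\mathbf A}\mathbf z-\mathbf y_0 .$$

The *adjoint state* $q_\xi$ is the restriction to $\omega$ of a free wave whose Cauchy data have norm $\|\xi\|$ in $L^2(\Omega)\times H^{-1}(\Omega)$. It is continuous in $t$, and

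$$|q_\xi(t)|\le\|\xi\|,\qquad \langle S_\tau u,\xi\rangle=\int_0^\tau(u,q_\xi)\,dt,\qquad \|S_\tau u\|\le\|u\|_{L^1}.$$

The state $\mathbf y=(y,y_t)$ satisfies $e^{-\tau\mathbf A}(\mathbf y(\tau)-\mathbf z)=S_\tau u-d(\tau)$.

For $\mu\ge0$ and $x\in L^2(\omega)$ let

$$h_\mu(x)=\begin{cases}|x|&\text{if }|x|\ge\mu,\\ \dfrac{|x|^2+\mu^2}{2\mu}&\text{if }|x|<\mu,\end{cases}\qquad G_\mu(\tau,\xi)=\langle d(\tau),\xi\rangle-\gamma\int_0^\tau h_\mu(q_\xi)\,dt .$$

The function $h_\mu$ is convex. For $\mu>0$ its gradient $\nabla h_\mu(x)=x/\max(|x|,\mu)$ has Lipschitz constant $1/\mu$. For $\mu'\ge\mu\ge0$ and $\nu>0$,

$$0\le h_{\mu'}-h_\mu\le\tfrac12(\mu'-\mu),\qquad \nu h_\mu(x/\nu)=h_{\nu\mu}(x). \tag{2.1}$$

For $\mu\le1$ and $\xi\in\Sigma$ we have

$$|G_\mu(\tau,\xi)-G_\mu(\tau',\xi)|\le\|d(\tau)-d(\tau')\|+\gamma|\tau-\tau'|. \tag{2.2}$$

A control is *admissible* if $|u(t)|\le\gamma$ a.e. The set $K_\tau=\{S_\tau u: u\text{ admissible}\}$ is convex and weakly compact, with support function $\gamma\int_0^\tau|q_\xi|\,dt$. A time $\tau$ is feasible for $(\tilde P)$ exactly when $d(\tau)\in K_\tau$. Hence

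$$\tau\text{ is feasible}\iff G_0(\tau,\xi)\le0\ \text{ for all }\xi\in\Sigma. \tag{2.3}$$

In particular, the feasible times form a closed set. Whenever we speak of the minimal time $\tau^*$, we assume that this set is nonempty and that $\mathbf y_0\ne\mathbf z$, so that $\tau^*>0$.

We call $\tau$ an *observability time* if

$$\int_0^\tau|q_\xi|^2\,dt\ge c\|\xi\|^2\quad\text{for all }\xi\in X. \tag{2.4}$$

This implies $\int_0^\tau|q_\xi|\,dt\ge c\|\xi\|$. The observability times form an open half-line, or there are none. For $\omega=\Omega$ every $\tau>0$ is one, as an expansion in eigenfunctions shows. For smooth domains, (2.4) holds under the geometric control condition [1]. If an observability time exists, then $\int_0^\tau|q_\xi|\,dt\to\infty$ uniformly on $\Sigma$ as $\tau\to\infty$. By (2.3), for any $\gamma>0$ all large $\tau$ are then feasible.

A *multiplier* is a vector $\xi^*\in\Sigma$ with $G_0(\tau^*,\xi^*)=0$. We write $q^*=q_{\xi^*}$, and $N(x)=x/|x|$ with $N(0)=0$. The following form of the maximum principle is classical; cf. [4, 12].

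**Lemma 2.1.** *If $\tau^*$ is an observability time, then a multiplier exists. For every multiplier, each optimal control satisfies $u^*=\gamma N(q^*)$ a.e. on $\{q^*\ne0\}$.*

*Proof.* By (2.4), $K_{\tau^*}$ contains a ball. If $d(\tau^*)$ were an interior point, then $\sup_\Sigma G_0(\tau^*,\cdot)<0$, and a smaller time would be feasible by (2.2) and (2.3). So $d(\tau^*)$ is a boundary point, and the unit normal of a supporting hyperplane is a multiplier. The second claim follows from $\int_0^{\tau^*}\big(\gamma|q^*|-(u^*,q^*)\big)dt=0$. □

### 2.2 The regularized problems and their Newton iteration

The norm of $L^2(\Omega)\times H^{-1}(\Omega)$ is $\|\mathbf A^{-1}\cdot\|$. The lower level problem of [11] therefore reads

$$(P^\tau_\varepsilon)\qquad\min_{u\text{ admissible}}\ \tau+\frac\varepsilon2\|u\|_{L^2}^2+\frac1{2\varepsilon}\|\mathbf A^{-1}(S_\tau u-d(\tau))\|^2 .$$

Let $\Pi_xb=b-(N(x),b)N(x)$, so that $\Pi_0=I$. The projection onto the ball of radius $\gamma$ and its Newton derivative are

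$$P_U(x)=\gamma\nabla h_\gamma(x),\qquad DP_U(x)=\begin{cases}I&\text{if }|x|\le\gamma,\\ \gamma|x|^{-1}\Pi_x&\text{if }|x|>\gamma.\end{cases}$$

The gradient of the cost at $u$ is $\varepsilon(u-q_{\xi(u)})$, where $\xi(u)=\varepsilon^{-2}(\mathbf A^*\mathbf A)^{-1}(d(\tau)-S_\tau u)$. Hence the solution is $\bar u_\varepsilon=P_U(\bar q_\varepsilon)$, where $\bar q_\varepsilon=q_{\bar\xi_\varepsilon}$ and $\bar\xi_\varepsilon$ solves

$$\varepsilon^2\mathbf A^*\mathbf A\xi+S_\tau P_U(q_\xi)=d(\tau). \tag{2.5}$$

This is the Euler equation of the convex functional

$$\Phi_\varepsilon(\xi)=\tfrac12\varepsilon^2\|\mathbf A\xi\|^2-G_\gamma(\tau,\xi)$$

on $X_\varepsilon=D(\mathbf A)$, which we equip with the norm $\|\xi\|_\varepsilon^2=\|\xi\|^2+\varepsilon^2\|\mathbf A\xi\|^2$. For $\varepsilon=0$ we drop the terms containing $\varepsilon$ and put $X_0=X$. A solution of (2.5) then yields the admissible control of least $L^2$-norm that reaches $\mathbf z$ exactly.

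With $\xi_k=\xi(u_k)$ and $q_k=q_{\xi_k}$, the iteration [11, (4.2)] is

$$u_{k+1}=P_U(q_k)+DP_U(q_k)(q_{k+1}-q_k),\qquad \varepsilon^2\mathbf A^*\mathbf A\xi_{k+1}+S_\tau u_{k+1}=d(\tau). \tag{2.6}$$

The step depends on $u_k$ only through $\xi_k$. So (2.6) can be started from any $\xi_0\in X$, and it makes sense for $\varepsilon=0$. It is a linear equation for $\xi_{k+1}$ with operator $\varepsilon^2\mathbf A^*\mathbf A+H(\xi_k)$, where

$$H(\xi)\eta=S_\tau\big(DP_U(q_\xi)q_\eta\big).$$

The operator $H(\xi)$ is self-adjoint with $0\le H(\xi)\le\tau I$.

### 2.3 Pointwise estimates

**Lemma 2.2.** *Let $x,y\in L^2(\omega)$. In (a)–(c) let $x\ne0$.*

*(a) $\|\Pi_x-\Pi_y\|\le4|x-y|/|x|$.*

*(b) $|\Pi_xy|^2\le2|y|\big(|y|-(N(x),y)\big)$. If $|y-x|<|x|$, then*

$$|y|-(N(x),y)\le\frac{|\Pi_x(y-x)|^2}{2(|x|-|y-x|)}.$$

*(c) If $y\neq0$, then $\big|N(x)-N(y)-|y|^{-1}\Pi_y(x-y)\big|\le\dfrac{3|x-y|^2}{2|x||y|}$.*

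*(d) Let $\iota=1$ if $0<\big||x|-\gamma\big|\le|x-y|$, and $\iota=0$ otherwise. Then*

$$|P_U(x)-P_U(y)-DP_U(y)(x-y)|\le\frac3{2\gamma}|x-y|^2+2\iota|x-y|.$$

*Proof.* (a) We have $\|\Pi_x-\Pi_y\|\le2|N(x)-N(y)|$ and $|N(x)-N(y)|\le2|x-y|/|x|$.

(b) Use $|\Pi_xy|^2=\big(|y|+(N(x),y)\big)\big(|y|-(N(x),y)\big)$. The first factor lies between $2(|x|-|y-x|)$ and $2|y|$.

(c) Let $\vartheta$ be the angle between $x$ and $y$. The vector to be estimated is

$$\Big(1-\frac{|x|}{|y|}\Big)\Pi_yN(x)-(1-\cos\vartheta)N(y).$$

Now use $|\Pi_yN(x)|\le|x-y|/|x|$ and $2|x||y|(1-\cos\vartheta)\le|x-y|^2$.

(d) If $|x|,|y|\le\gamma$, the left side vanishes. If $|x|\ge\gamma$ and $|y|>\gamma$, apply (c). In the remaining cases $\iota=1$, and the left side is at most $2|x-y|$. □

## 3 Observability estimates for the Newton derivatives

Throughout this section $\omega$ is open and $\tau>0$ is fixed. For $f\in C_c^\infty(\omega)$ put

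$$\xi^f(t)=(q_\xi(t),f)=\langle\xi,e^{-t\mathbf A}\mathbf Bf\rangle .$$

We have $\mathbf A\mathbf Bf=(f,0)$ and $\mathbf A^2\mathbf Bf=\mathbf B\Delta f$. Hence $\xi^f$ is smooth, the map $\xi\mapsto\xi^f$ is bounded from $X$ to $C^1_b(\mathbb R)$, and

$$(\xi^f)''=\xi^{\Delta f}. \tag{3.1}$$

A zero $t_0$ of $q_\xi$ is *simple* if $(\xi^f)'(t_0)\ne0$ for some $f$. Simple zeros are isolated. We call $q_\xi$ a *standing wave* if all values $q_\xi(t)$, $t\in[0,\tau]$, are multiples of one element of $L^2(\omega)$.

**Lemma 3.1.** *Let $q_\xi(t)$ and $q_\eta(t)$ be linearly dependent for a.e. $t\in[0,\tau]$. Suppose that $q_\xi$ is not a standing wave, or that $q_\eta$ vanishes on a subinterval of positive length. Then $q_\eta=\alpha q_\xi$ on $\{t\in[0,\tau]:q_\xi(t)\ne0\}$, with a locally constant function $\alpha$.*

*Proof.* By continuity, $\xi^f\eta^g=\xi^g\eta^f$ on $[0,\tau]$ for all $f,g\in C_c^\infty(\omega)$. Taking $g=\Delta f$ and using (3.1), we see that the Wronskian

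$$W_f=\xi^f(\eta^f)'-(\xi^f)'\eta^f$$

is constant on $[0,\tau]$.

Suppose that $W_f\ne0$ for some $f$. Then $q_\eta$ vanishes on no subinterval, and the vector $(\xi^f,\eta^f)$ has no zero. For each $g$ we can therefore write $(\xi^g,\eta^g)=\beta_g(\xi^f,\eta^f)$ with a smooth function $\beta_g$. Since $W_g=\beta_g^2W_f$, this function is constant. Choose $t_1$ with $\xi^f(t_1)\neq0$. Then $\xi^g(t)=\xi^g(t_1)\xi^f(t)/\xi^f(t_1)$ for all $g$, so $q_\xi(t)$ is a multiple of $q_\xi(t_1)$ for every $t$. This contradicts the hypothesis.

Thus all $W_f$ vanish. Near a point where $q_\xi\ne0$, choose $f$ with $\xi^f\neq0$. There $q_\eta=\alpha q_\xi$ with $\alpha=\eta^f/\xi^f$, and $\alpha'=W_f/(\xi^f)^2=0$. □

The next lemma is a compactness-uniqueness argument of the kind used in [1].

**Lemma 3.2.** *Let $\tau$ be an observability time, let $x:[0,\tau]\to L^2(\omega)$ be measurable, and set $Q(\eta)=\int_0^\tau|\Pi_{x(t)}q_\eta(t)|^2dt$. If $Q$ is positive on $V\setminus\{0\}$ for a closed subspace $V\subset X$, then $Q(\eta)\ge c\|\eta\|^2$ on $V$.*

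*Proof.* Otherwise there are $\eta_j\in V\cap\Sigma$ with $Q(\eta_j)\to0$ and $\eta_j\rightharpoonup\eta\in V$. Weak lower semicontinuity gives $Q(\eta)=0$, so $\eta=0$. The functions $t\mapsto(N(x(t)),q_{\eta_j}(t))$ are then bounded by one and tend to zero pointwise. Hence

$$\int_0^\tau|q_{\eta_j}|^2dt=Q(\eta_j)+\int_0^\tau(N(x),q_{\eta_j})^2dt\to0,$$

which contradicts (2.4). □

**Theorem 3.3.** *Let $\omega$ be open, let $\tau$ be an observability time, and let $\bar q=q_{\bar\xi}$ with $\bar\xi\in X$.*

*(a) If $a>\min_{[0,\tau]}|\bar q|$, then there is $c>0$ such that, with integrals over subsets of $[0,\tau]$,*

$$\int_{\{|\bar q|<a\}}|q_\eta|^2dt+\int_{\{|\bar q|\ge a\}}|\Pi_{\bar q}q_\eta|^2dt\ge c\|\eta\|^2\quad\text{for all }\eta\in X.$$

*(b) If $\bar q$ has only simple zeros in $[0,\tau]$ and is not a standing wave, then there is $c>0$ such that*

$$\int_0^\tau|\Pi_{\bar q}q_\eta|^2dt\ge c\operatorname{dist}(\eta,\mathbb R\bar\xi)^2\quad\text{for all }\eta\in X.$$

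*Proof.* (a) Suppose that the left side vanishes. Then $q_\eta=0$ on the nonempty, relatively open set $\mathcal I=\{|\bar q|<a\}$, and Lemma 3.1 applies. A component of $\{\bar q\neq0\}$ either equals $[0,\tau]$ or has an endpoint at which $\bar q=0$. In both cases it meets $\mathcal I$, so $\alpha=0$ on it. Thus $q_\eta=0$ on $[0,\tau]$, and $\eta=0$ by (2.4). Now apply Lemma 3.2 with $V=X$, taking $x=0$ on $\mathcal I$ and $x=\bar q$ elsewhere.

(b) Suppose that the left side vanishes. By Lemma 3.1, $q_\eta=\alpha\bar q$ with $\alpha$ constant between the finitely many zeros of $\bar q$. Let $t_0\in(0,\tau)$ be a zero, let $\alpha_\pm$ be the values on its two sides, and choose $f$ with $(\bar\xi^f)'(t_0)\ne0$. Then $(\eta^f)'(t_0)=\alpha_\pm(\bar\xi^f)'(t_0)$, so $\alpha_+=\alpha_-$. Hence $\alpha$ is constant, and $\eta=\alpha\bar\xi$ by (2.4). Lemma 3.2 gives the estimate on $V=\bar\xi^\perp$. Both sides are unchanged when a multiple of $\bar\xi$ is added to $\eta$. □

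We also need a bound for the sets on which adjoint states are small.

**Lemma 3.4.** *If $q_{\bar\xi}$ has only simple zeros in $[0,\tau]$, then there is $C$ such that, for all $\xi$ in a neighborhood of $\bar\xi$ in $X$ and all $a>0$,*

$$\operatorname{meas}\{t\in[0,\tau]:|q_\xi(t)|\le a\}\le Ca .$$

*Proof.* For $t_0\in[0,\tau]$ choose $f$ with $|f|=1$ such that $\bar\xi^f(t_0)\neq0$ or $(\bar\xi^f)'(t_0)\ne0$. There is a bounded open interval $J\ni t_0$ such that, for all $\xi$ near $\bar\xi$, either $|\xi^f|\ge c$ on $J$ or $|(\xi^f)'|\ge c$ on $J$. In both cases $\operatorname{meas}\{t\in J:|\xi^f|\le a\}\le Ca$. Since $|\xi^f|\le|q_\xi|$, a finite covering of $[0,\tau]$ gives the claim. □

## 4 Semi-smooth Newton algorithm for $(P_\varepsilon^\tau)$ with $\varepsilon\ge0$

In this section $\tau>0$ is fixed. The uniform estimates use the following hypothesis.

**(H1)** The set $\omega$ is open, $\tau$ is an observability time, and $S_\tau\tilde u=d(\tau)$ for some $\tilde u$ with $\tilde\gamma:=\|\tilde u\|_{L^\infty}<\gamma$.

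If $\omega$ is open and an observability time exists, then (H1) holds for all large $\tau$. For $\omega=\Omega$ and $\mathbf z=0$ it holds for every $\tau>\tau^*$. Indeed, in this case $G_0(\tau,\xi)\le-\gamma\int_{\tau^*}^\tau|q_\xi|\,dt\le-c$ on $\Sigma$, so $\tau$ remains feasible for a slightly smaller $\gamma$.

**Proposition 4.1.** *Let (H1) hold. Then (2.5) has a unique solution $\bar\xi_0$ for $\varepsilon=0$, and $\bar\xi_\varepsilon\to\bar\xi_0$ in $X$ as $\varepsilon\to0$. There are $\rho,c>0$, independent of $\varepsilon\ge0$, such that for all $\eta\in X_\varepsilon$*

$$\varepsilon^2\|\mathbf A\eta\|^2+\langle H(\xi)\eta,\eta\rangle\ge c\|\eta\|_\varepsilon^2\qquad\text{if }\|\xi-\bar\xi_\varepsilon\|\le\rho, \tag{4.1}$$

$$\Phi_\varepsilon(\bar\xi_\varepsilon+\eta)-\Phi_\varepsilon(\bar\xi_\varepsilon)\ge\tfrac c2\min\big(\|\eta\|_\varepsilon^2,\ \rho\|\eta\|_\varepsilon\big). \tag{4.2}$$

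*Proof.* We first note that, for each $\varepsilon$, (4.1) implies (4.2). A line meets the sphere $\{|x|=\gamma\}$ at most twice, so $P_U(x+b)-P_U(x)=\int_0^1DP_U(x+sb)b\,ds$. Integrating (4.1) twice along a segment therefore gives (4.2) for $\|\eta\|_\varepsilon\le\rho$. Convexity gives it for larger $\eta$.

By (H1),

$$\Phi_0(\xi)\ge(\gamma-\tilde\gamma)\int_0^\tau|q_\xi|\,dt\ge c\|\xi\|,$$

so $\Phi_0$ has a minimizer $\bar\xi_0$. Testing (2.5) with $\bar\xi_0$ gives

$$\int_0^\tau(P_U(\bar q_0),\bar q_0)\,dt=\int_0^\tau(\tilde u,\bar q_0)\,dt\le\tilde\gamma\int_0^\tau|\bar q_0|\,dt .$$

This is impossible if $|\bar q_0|\ge\gamma$ on all of $[0,\tau]$. We can thus fix $a$ with $\min|\bar q_0|<a<\gamma$.

Let $\|\xi-\bar\xi_0\|\le r\le\gamma-a$ and $\beta=\gamma/(\gamma+\|\bar\xi_0\|)$. On $\{|\bar q_0|<a\}$ we have $DP_U(q_\xi)=I$. Elsewhere, Lemma 2.2(a) gives

$$DP_U(q_\xi)\ge\beta\,\Pi_{q_\xi}\ge\beta\big(\Pi_{\bar q_0}-4ra^{-1}I\big).$$

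For small $r$, Theorem 3.3(a) now yields $H(\xi)\ge cI$. This proves (4.1) and (4.2) for $\varepsilon=0$, and with them the uniqueness of $\bar\xi_0$.

For $\xi\in D(\mathbf A)$ we have $\Phi_0(\bar\xi_\varepsilon)\le\Phi_\varepsilon(\bar\xi_\varepsilon)\le\Phi_\varepsilon(\xi)\to\Phi_0(\xi)$. By density, $\Phi_0(\bar\xi_\varepsilon)\to\min\Phi_0$. Then (4.2) with $\varepsilon=0$ shows that $\bar\xi_\varepsilon\to\bar\xi_0$. Hence (4.1) holds with $\rho=r/2$ for all $\varepsilon$ below some $\varepsilon_0>0$. For $\varepsilon\ge\varepsilon_0$ it follows from $\|\mathbf A\eta\|\ge c\|\eta\|$. □

Define

$$m_\varepsilon(s)=\operatorname{meas}\big\{t\in(0,\tau):0<\big||\bar q_\varepsilon(t)|-\gamma\big|\le s\big\}.$$

For each $\varepsilon$ we have $m_\varepsilon(s)\to0$ as $s\to0$.

**Theorem 4.2.** *Let (H1) hold. There are $\rho,C>0$, independent of $\varepsilon\ge0$, with the following property. If $e_k:=\|\xi_k-\bar\xi_\varepsilon\|\le\rho$, then (2.6) is uniquely solvable and*

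$$\|\xi_{k+1}-\bar\xi_\varepsilon\|_\varepsilon+\|u_{k+1}-\bar u_\varepsilon\|_{L^1}\le C\big(e_k+m_\varepsilon(e_k)\big)e_k, \tag{4.3}$$

$$\|u_{k+1}-\bar u_\varepsilon\|_{L^2}\le C\big(e_k+m_\varepsilon(e_k)^{1/2}\big)e_k. \tag{4.4}$$

*In particular, $\xi_k$ converges locally superlinearly for every $\varepsilon\ge0$. Without (H1), the same conclusions hold for each $\varepsilon>0$, with $C$ depending on $\varepsilon$.*

*Proof.* Unique solvability follows from (4.1). Put

$$w=P_U(\bar q_\varepsilon)-P_U(q_k)-DP_U(q_k)(\bar q_\varepsilon-q_k).$$

By Lemma 2.2(d), $\|w\|_{L^1}$ and $\|w\|_{L^2}$ are bounded by the right sides of (4.3) and (4.4), respectively. From (2.5) and (2.6) we obtain

$$u_{k+1}-\bar u_\varepsilon=DP_U(q_k)(q_{k+1}-\bar q_\varepsilon)-w,\qquad \big(\varepsilon^2\mathbf A^*\mathbf A+H(\xi_k)\big)(\xi_{k+1}-\bar\xi_\varepsilon)=S_\tau w .$$

The second identity and (4.1) give $\|\xi_{k+1}-\bar\xi_\varepsilon\|_\varepsilon\le C\|w\|_{L^1}$. The first then gives the estimates for $u_{k+1}$. For fixed $\varepsilon>0$, (4.1) holds for all $\xi$ without (H1), with $c$ depending on $\varepsilon$. □

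For $\varepsilon>0$ and $\xi_k=\xi(u_k)$ we have $e_k\le C_\varepsilon\|u_k-\bar u_\varepsilon\|_{L^1}$. Thus (4.4) contains [11, Theorem 4.6]. Note that the uniform radius $\rho$ refers to the variable $\xi$, not to $u$.

**Corollary 4.3.** *(a) Let (H1) hold, and let $\{t\in(0,\tau):|\bar q_0(t)|=\gamma\}$ be a null set. Then there are $\varepsilon_1,\rho_1>0$ such that $e_{k+1}\le e_k/2$ whenever $0\le\varepsilon\le\varepsilon_1$ and $e_k\le\rho_1$.*

*(b) Let $\omega$, $\mathbf z$, $\tau>0$ and $\varepsilon>0$ be arbitrary. For $\mathbf y_0$ in an open and dense subset of $X$, the iteration (2.6) converges locally quadratically, in $X$ for $\xi_k$ and in $L^1$ for $u_k$.*

*Proof.* (a) Use (4.3) and

$$m_\varepsilon(s)\le\operatorname{meas}\big\{\big||\bar q_0|-\gamma\big|\le s+\|\bar\xi_\varepsilon-\bar\xi_0\|\big\}.$$

(b) By strong monotonicity, $\bar\xi_\varepsilon\in X$ depends Lipschitz continuously on $d(\tau)$. Equation (2.5) then shows that $\mathbf y_0\mapsto\bar\xi_\varepsilon$ is a homeomorphism from $X$ onto $D(\mathbf A^2)$. Consider the set of $\xi\in D(\mathbf A^2)$ for which $\gamma^2$ is a regular value of $|q_\xi|^2\in C^1[0,\tau]$. It is open. By Sard's theorem it contains almost every positive multiple of any given $\xi$, so it is dense. If $\bar\xi_\varepsilon$ belongs to it, then $m_\varepsilon(s)\le Cs$, and (4.3) gives the claim. □

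We now add a safeguard. Let $L=\max(1,\tau)$, and let $\nabla\Phi_\varepsilon$ be the gradient in $X_\varepsilon$. It has Lipschitz constant $L$. Given $\xi_k$, form the gradient point $\xi_k-L^{-1}\nabla\Phi_\varepsilon(\xi_k)$ and, if (2.6) is uniquely solvable, the Newton point. Let $\xi_{k+1}$ be the candidate with the smaller value of $\Phi_\varepsilon$.

**Theorem 4.4.** *Let (H1) hold and $\xi_0=0$. There are $C>0$, $\theta\in(0,1)$ and $k_0$, independent of $\varepsilon\geq0$, such that the safeguarded iterates satisfy*

$$\|\xi_k-\bar\xi_\varepsilon\|_\varepsilon\le C\theta^k\quad(k\ge0),\qquad \|\xi_{k+1}-\bar\xi_\varepsilon\|_\varepsilon\le C\big(e_k+m_\varepsilon(e_k)\big)e_k\quad(k\ge k_0).$$

*Proof.* Let $D_k=\Phi_\varepsilon(\xi_k)-\Phi_\varepsilon(\bar\xi_\varepsilon)$. Comparison with the gradient point gives

$$D_{k+1}\le D_k-\tfrac1{2L}\|\nabla\Phi_\varepsilon(\xi_k)\|_\varepsilon^2.$$

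So $D_k\le D_0\le\Phi_0(0)-\min\Phi_0$, and (4.2) yields $\|\xi_k-\bar\xi_\varepsilon\|^2_\varepsilon\le CD_k$. By convexity, $D_k\le\|\nabla\Phi_\varepsilon(\xi_k)\|_\varepsilon\|\xi_k-\bar\xi_\varepsilon\|_\varepsilon$, and hence $D_k\le C\|\nabla\Phi_\varepsilon(\xi_k)\|^2_\varepsilon$. Thus $D_k$ decays geometrically, uniformly in $\varepsilon$.

Once $e_k\le\rho$, the Newton point $\hat\xi$ exists, and

$$\|\xi_{k+1}-\bar\xi_\varepsilon\|_\varepsilon^2\le CD_{k+1}\le CL\|\hat\xi-\bar\xi_\varepsilon\|_\varepsilon^2.$$

Now apply (4.3). □

## 5 A Newton algorithm for the time optimal problem

We turn to $(\tilde P)$ and assume throughout that it is feasible and that $\mathbf y_0\ne\mathbf z$. Since $G_\mu\le G_0$, an inequality $G_\mu(\tau,\xi)>0$ certifies by (2.3) that $\tau$ is infeasible. Each iteration makes $G_\mu$ positive by one Newton step in $\xi$, and then advances $\tau$ as far as this certificate allows.

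### 5.1 Description of the algorithm and global convergence

Put $D^2h_\mu(x)=\mu^{-1}I$ for $|x|\le\mu$, and $D^2h_\mu(x)=|x|^{-1}\Pi_x$ otherwise. With $\varepsilon=\mu/\gamma$ we have $\gamma\nabla h_\mu(x)=P_U(x/\varepsilon)$ and $\gamma D^2h_\mu(x)=\varepsilon^{-1}DP_U(x/\varepsilon)$. The method thus uses the projection and the Newton derivative of [11].

---

**Algorithm 1.** Choose $\mu_0\in(0,1]$ and $\xi_0\in\Sigma$. Replace $\xi_0$ by $-\xi_0$ if $\langle\mathbf z-\mathbf y_0,\xi_0\rangle<0$. Let $\tau_0\ge0$ be the first zero of $G_{\mu_0}(\cdot,\xi_0)$. For $k=0,1,\dots$:

1. Set $q_k=q_{\xi_k}$, $\ u_k=\gamma\nabla h_{\mu_k}(q_k)$ on $(0,\tau_k)$, and
$$r_k=d(\tau_k)-S_{\tau_k}u_k,\qquad g_k=r_k-\langle r_k,\xi_k\rangle\xi_k .$$

2. Let $H_k\eta=\gamma S_{\tau_k}\big(D^2h_{\mu_k}(q_k)q_\eta\big)$ and $M_k=H_k+\|g_k\|I$. Find $\delta_k\perp\xi_k$ with
$$\langle M_k\delta_k,\eta\rangle=\langle g_k,\eta\rangle\quad\text{for all }\eta\perp\xi_k,$$
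taking $\delta_k=0$ if $g_k=0$. Set $\lambda_k=\langle g_k,\delta_k\rangle^{1/2}$.

3. Set $\xi_{k+1}=(\xi_k+s_k\delta_k)/\|\xi_k+s_k\delta_k\|$, where $s_k$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
$$G_{\mu_k}(\tau_k,\xi_{k+1})\ge\tfrac14s_k\lambda_k^2. \tag{5.1}$$

4. If $\lambda_k\le\mu_k$, set $\mu_{k+1}=\mu_k/2$ and call $k$ a *reduction step*. Otherwise set $\mu_{k+1}=\mu_k$.

5. Let $\tau_{k+1}$ be the first zero of $G_{\mu_{k+1}}(\cdot,\xi_{k+1})$ in $[\tau_k,\infty)$.

---

The control $u_k$ is admissible, and $\|r_k\|$ is its terminal error in the energy norm. Moreover, $r_k$ is the gradient of the concave function $G_{\mu_k}(\tau_k,\cdot)$ at $\xi_k$. For $s\in(0,1]$ put $\nu=\|\xi_k+s\delta_k\|$ and

$$R_k(s)=\gamma\int_0^{\tau_k}\Big(h_{\nu\mu_k}(q_k+sq_{\delta_k})-h_{\mu_k}(q_k)-s\big(\nabla h_{\mu_k}(q_k),q_{\delta_k}\big)\Big)dt .$$

**Lemma 5.1.** *Algorithm 1 is well defined, and $G_{\mu_k}(\tau_k,\xi_k)=0$ and $\tau_k\le\tau_{k+1}\le\tau^*$ for all $k$. A step size $s$ satisfies (5.1) if $R_k(s)\le\frac35s\lambda_k^2$. Furthermore,*

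$$s_k\ge\min\Big(1,\frac{\mu_k\lambda_k^2}{4\gamma\tau^*}\Big). \tag{5.2}$$

*Proof.* We have $G_{\mu_0}(0,\xi_0)\ge0$ and $G_\mu(\tau^*,\cdot)\le0$ for all $\mu$. So $\tau_0\le\tau^*$ exists. Assume that $G_{\mu_k}(\tau_k,\xi_k)=0$ and $\tau_k\le\tau^*$.

If $g_k=0$, then $s_k=1$ is accepted. Otherwise $\lambda_k>0$, and $\|g_k\|\|\delta_k\|^2\le\lambda_k^2\le\|g_k\|\|\delta_k\|$ shows that $\|\delta_k\|\le1$. Hence $1\le\nu\le\sqrt2$ and $\nu-1\le\frac12s^2\|\delta_k\|^2$. By (2.1),

$$\nu\,G_{\mu_k}\Big(\tau_k,\frac{\xi_k+s\delta_k}{\nu}\Big)=G_{\nu\mu_k}(\tau_k,\xi_k+s\delta_k)=s\lambda_k^2-R_k(s).$$

Since $2/(5\sqrt2)>1/4$, the condition on $R_k(s)$ is sufficient for (5.1). Also by (2.1),

$$h_{\nu\mu_k}-h_{\mu_k}\le\tfrac14\mu_ks^2\|\delta_k\|^2. \tag{5.3}$$

Together with the Lipschitz continuity of $\nabla h_{\mu_k}$, this gives $R_k(s)\le\gamma\tau^*s^2/\mu_k$. So (5.1) holds for all $s\le\min(1,\mu_k\lambda_k^2/(2\gamma\tau^*))$, and (5.2) follows.

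Finally, $G_{\mu_{k+1}}(\tau_k,\xi_{k+1})\ge G_{\mu_k}(\tau_k,\xi_{k+1})\ge0$. Therefore $\tau_{k+1}\in[\tau_k,\tau^*]$ exists. □

**Theorem 5.2.** *Let $(\tilde P)$ be feasible and $\mathbf y_0\neq\mathbf z$. For every choice of $\xi_0$ and $\mu_0$ in Algorithm 1 we have $\tau_k\uparrow\tau^*$ and $\mu_k\to0$. Along the reduction steps, $\|r_k\|\le C\mu_k^{1/2}$, and every weak cluster point in $L^2(0,\tau^*;L^2(\omega))$ of the controls $u_k$, extended by zero, is time optimal.*

*Proof.* The $\tau_k$ increase to some $\bar\tau\le\tau^*$. Suppose that there are only finitely many reduction steps. Then $\mu_k=\mu>0$ and $\lambda_k>\mu$ for large $k$. By (5.1) and (5.2), the differences

$$G_\mu(\tau_k,\xi_{k+1})-G_\mu(\tau_{k+1},\xi_{k+1})=G_\mu(\tau_k,\xi_{k+1})$$

are bounded away from zero. This contradicts (2.2). Hence $\mu_k\to0$.

From $G_{\mu_k}(\tau_k,\xi_k)=0$ we obtain

$$\langle r_k,\xi_k\rangle=\gamma\int_0^{\tau_k}\frac{(\mu_k^2-|q_k|^2)_+}{2\mu_k}\,dt\in\Big[0,\frac{\gamma\tau^*\mu_k}2\Big]. \tag{5.4}$$

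The $r_k$ are bounded, so $\|M_k\|\le C/\mu_k$. Moreover,

$$\|g_k\|^2=\langle M_k\delta_k,g_k\rangle\le\lambda_k\|M_k\|^{1/2}\|g_k\|.$$

At a reduction step it follows that $\|r_k\|\le C\mu_k^{1/2}$.

The controls $u_k$ are bounded, so they have weak cluster points along the reduction steps. Each such point $\bar u$ is admissible, vanishes on $(\bar\tau,\tau^*)$, and satisfies $S_{\bar\tau}\bar u=d(\bar\tau)$. Thus $\bar\tau=\tau^*$, and $\bar u$ is optimal. □

### 5.2 Rates of convergence

For $\mathbf z\in D(\mathbf A)$ define

$$\mathcal T(t,\xi)=-\partial_\tau G_0(t,\xi)=\gamma|q_\xi(t)|+\langle\mathbf A\mathbf z,e^{t\mathbf A}\xi\rangle .$$

This function is continuous, and Lipschitz continuous in $\xi$ uniformly in $t$. Up to the sign and scaling of the adjoint state, $\mathcal T(\tau^*,\xi^*)>0$ is the strict transversality condition [11, (5.1)]. We use two hypotheses.

**(H2)** The set $\omega$ is open, $\tau^*$ is an observability time, and $\mathbf z\in D(\mathbf A)$. There is a multiplier $\xi^*$ such that $q^*$ has only simple zeros in $[0,\tau^*]$ and is not a standing wave there, and $\mathcal T(t,\xi^*)\ge c(\tau^*-t)$ for all $t\le\tau^*$ close to $\tau^*$.

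**(H3)** In addition to (H2), $q^*$ has no zero in $[0,\tau^*]$, and $\mathcal T(\tau^*,\xi^*)>0$.

No second order condition is assumed, and $\mathbf y_0$ need only have finite energy. Under (H2), Lemma 2.1 shows that $u^*=\gamma N(q^*)$ is the only optimal control. Consequently

$$E(\xi):=-G_0(\tau^*,\xi)=\gamma\int_0^{\tau^*}\big(|q_\xi|-(N(q^*),q_\xi)\big)dt .$$

From now on we write

$$e_k=\|\xi_k-\xi^*\|,\qquad\sigma_k=\tau^*-\tau_k,\qquad\Gamma_k=G_0(\tau_k,\xi^*)=\int_{\tau_k}^{\tau^*}\mathcal T(t,\xi^*)\,dt .$$

Let $v_k$ be the projection of $\xi^*$ onto $\xi_k^\perp$. Then

$$\xi^*-\xi_k=v_k-\tfrac12e_k^2\,\xi_k,\qquad\|v_k\|\le e_k. \tag{5.5}$$

**Proposition 5.3.** *Let (H2) hold. Then*

$$E(\xi)\ge c\|\xi-\xi^*\|^2\quad\text{for all }\xi\in\Sigma, \tag{5.6}$$

*and $e_k\to0$. For all large $k$ we have $0\le\Gamma_{k+1}\le\Gamma_k$ and*

$$\langle H_k\eta,\eta\rangle\ge c\|\eta\|^2\quad\text{for all }\eta\perp\xi_k, \tag{5.7}$$

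$$e_k^2+\sigma_k^2+E(\xi_k)\le C\,\Gamma_k. \tag{5.8}$$

*Proof.* For $\xi\in\Sigma$, Lemma 2.2(b) and Theorem 3.3(b) give

$$E(\xi)\ge\frac\gamma2\int_0^{\tau^*}|\Pi_{q^*}q_\xi|^2dt\ge c\operatorname{dist}(\xi,\mathbb R\xi^*)^2=\frac c4\|\xi+\xi^*\|^2\|\xi-\xi^*\|^2 .$$

Since $E$ is continuous and $E(-\xi^*)>0$, this proves (5.6). As $G_0(\tau_k,\xi_k)\ge0$, we have

$$E(\xi_k)\le G_0(\tau_k,\xi_k)-G_0(\tau^*,\xi_k)=\int_{\tau_k}^{\tau^*}\mathcal T(t,\xi_k)\,dt\le\Gamma_k+C\sigma_ke_k .$$

By Theorem 5.2 the right side tends to zero, so $e_k\to0$. The condition on $\mathcal T$ in (H2) shows that, for large $k$, $\Gamma_k$ is nonincreasing and $\sigma_k^2\le C\Gamma_k$. With (5.6) we get $E(\xi_k)\le\Gamma_k+C\,\Gamma_k^{1/2}E(\xi_k)^{1/2}$, which implies (5.8).

Since $\mu_k\le1$ and $|q_k|\le1$, we have $D^2h_{\mu_k}(q_k)\ge\Pi_{q_k}$. Therefore

$$\gamma^{-1}\langle H_k\eta,\eta\rangle\ge\int_0^{\tau^*}|\Pi_{q^*}q_\eta|^2dt-\Big(\sigma_k+\int_0^{\tau^*}\|\Pi_{q_k}-\Pi_{q^*}\|\,dt\Big)\|\eta\|^2 .$$

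The bracket tends to zero by Lemma 2.2(a) and dominated convergence. For $\eta\perp\xi_k$ we have $\operatorname{dist}(\eta,\mathbb R\xi^*)^2\ge(1-e_k^2)\|\eta\|^2$. Theorem 3.3(b) now gives (5.7). □

The next theorem allows $q^*$ to vanish, so the optimal control may jump.

**Theorem 5.4.** *Let (H2) hold. For every choice of $\xi_0$ and $\mu_0$ there are $C>0$ and $\theta\in(0,1)$ such that*

$$(\tau^*-\tau_k)+\|\xi_k-\xi^*\|+\|u_k-u^*\|^2_{L^2(0,\tau_k;L^2(\omega))}\le C\mu_k,\qquad\mu_k\le C\theta^k .$$

*Proof.* It suffices to consider large $k$. Then Proposition 5.3 applies, and Lemma 3.4 holds for $q^*$ and $q_k$ with a common constant. We abbreviate $\mu=\mu_k$.

*Step 1: at a reduction step, $\Gamma_k\le C\mu^2$.* The difference $h_\mu(q^*)-|q^*|$ is at most $\mu/2$ and vanishes outside a set of measure $C\mu$. Using concavity, (5.4) and (5.5), we find

$$\Gamma_k-C\mu^2\le G_\mu(\tau_k,\xi^*)\le\langle r_k,\xi^*-\xi_k\rangle\le\langle g_k,v_k\rangle\le\lambda_k\langle M_kv_k,v_k\rangle^{1/2}. \tag{5.9}$$

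We split the integral

$$\langle H_kv_k,v_k\rangle=\gamma\int_0^{\tau_k}\big(D^2h_\mu(q_k)q_{v_k},q_{v_k}\big)dt.$$

The set $\{|q_k|\le\mu+e_k\}$ has measure at most $C(\mu+e_k)$, and the integrand is at most $e_k^2/\mu$ there. On the complement, $0<|q^*|\le2|q_k|$. There $\Pi_{q_k}q_{v_k}=\Pi_{q_k}q^*$, and by Lemma 2.2(b) the integrand satisfies

$$\frac{|\Pi_{q_k}q^*|^2}{|q_k|}=\frac{|q^*|^2}{|q_k|^2}\,\frac{|\Pi_{q^*}q_k|^2}{|q_k|}\le8\big(|q_k|-(N(q^*),q_k)\big).$$

Since $\|g_k\|$ is bounded, (5.8) yields

$$\langle M_kv_k,v_k\rangle\le8E(\xi_k)+Ce_k^2\Big(1+\frac{e_k}\mu\Big)\le C\,\Gamma_k\Big(1+\frac{\Gamma_k^{1/2}}\mu\Big).$$

Insert this and $\lambda_k\le\mu$ into (5.9). For $x=\Gamma_k^{1/2}/\mu$ we obtain $x^2\le C+Cx\sqrt{1+x}$, so $x\le C$.

For an arbitrary large $k$, let $j<k$ be the last preceding reduction step. Then $\mu_j=2\mu_k$ and $\Gamma_k\le\Gamma_j$. With (5.8) we conclude that

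$$\Gamma_k+e_k^2+\sigma_k^2\le C\mu_k^2\quad\text{for all large }k. \tag{5.10}$$

*Step 2: at any other step, $G_\mu(\tau_k,\xi_{k+1})\ge c\mu^2$.* Let $s\in(0,1]$ satisfy $s\|\delta_k\|\le\mu$, and consider

$$h_\mu(q_k+sq_{\delta_k})-h_\mu(q_k)-s\big(\nabla h_\mu(q_k),q_{\delta_k}\big).$$

On $\{|q_k|>2\mu\}$ both arguments have norm larger than $\mu$, and Lemma 2.2(b) bounds this expression by $s^2|\Pi_{q_k}q_{\delta_k}|^2/|q_k|$. The remaining set has measure at most $C\mu$, and there the expression is at most $s^2\|\delta_k\|^2/(2\mu)$. By (5.7), $\|\delta_k\|\le C\lambda_k$. Together with (5.3) this gives

$$R_k(s)\le s^2\langle H_k\delta_k,\delta_k\rangle+Cs^2\|\delta_k\|^2\le Cs^2\lambda_k^2 .$$

By Lemma 5.1, (5.1) holds for all $s\le c\min(1,\mu/\lambda_k)$. Since $\lambda_k>\mu$, we get $s_k\ge c\mu/\lambda_k$. Hence $G_\mu(\tau_k,\xi_{k+1})\ge c\mu\lambda_k\ge c\mu^2$.

*Step 3: counting the steps.* Suppose that none of $k,\dots,k+\ell-1$ is a reduction step. Then $\mu_k=\dots=\mu_{k+\ell}=\mu$. For $k\le j<k+\ell$, Step 2, (2.1) and (5.10) give

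$$\begin{aligned}c\mu^2&\le G_\mu(\tau_j,\xi_{j+1})-G_\mu(\tau_{j+1},\xi_{j+1})\le\int_{\tau_j}^{\tau_{j+1}}\Big(\mathcal T(t,\xi_{j+1})+\frac{\gamma\mu}2\Big)dt\\&\le\Gamma_j-\Gamma_{j+1}+C\mu(\tau_{j+1}-\tau_j).\end{aligned}$$

Summation yields $c\ell\mu^2\le\Gamma_k+C\mu\sigma_k\le C\mu^2$. So $\ell$ is bounded independently of $k$, and $\mu_k\le C\theta^k$.

The estimates for $\sigma_k$ and $e_k$ are contained in (5.10). For the controls, put $b=\max(|q_k|,\mu_k)$. Then

$$\gamma^{-1}|u_k-u^*|\le\frac{|q_k-q^*|+\big|b-|q^*|\big|}{|q^*|}\le\frac{2e_k+\mu_k}{|q^*|}\le\frac{C\mu_k}{|q^*|}.$$

Since also $|u_k-u^*|\le2\gamma$, Lemma 3.4 gives

$$\int_0^{\tau_k}|u_k-u^*|^2dt\le\gamma^2\int_0^22s\,\operatorname{meas}\{|q^*|\le C\mu_k/s\}\,ds\le C\mu_k .\qquad\square$$

**Theorem 5.5.** *Let (H3) hold. For every choice of $\xi_0$ and $\mu_0$, and all large $k$, we have $s_k=1$ and*

$$\|\xi_{k+1}-\xi^*\|\le C\|\xi_k-\xi^*\|^2,\qquad\tau^*-\tau_{k+1}\le C(\tau^*-\tau_k)^2,$$

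$$\|u_k-u^*\|_{L^\infty(0,\tau_k;L^2(\omega))}+\|r_k\|\le C\|\xi_k-\xi^*\| .$$

*Proof.* There is $a>0$ such that $|q^*|,|q_k|\ge a>2\mu_k$ on $[0,\tau^*]$ for large $k$. The smoothing is then inactive. We have $u_k=\gamma N(q_k)$, $\|H_k\|\le C$, $H_k\xi_k=0$ and $G_0(\tau_k,\xi_k)=0$. In particular $|u_k-u^*|\le Ce_k$, and

$$E(\xi_k)=\int_{\tau_k}^{\tau^*}\mathcal T(t,\xi_k)\,dt .$$

The integrand tends uniformly to $\mathcal T(\tau^*,\xi^*)>0$. By (5.6) and Lemma 2.2(b), $ce_k^2\le E(\xi_k)\le Ce_k^2$. Hence

$$ce_k^2\le\sigma_k\le Ce_k^2. \tag{5.11}$$

The function $d$ is Lipschitz continuous, and $d(\tau^*)=S_{\tau^*}u^*$. By Lemma 2.2(c), (5.5) and (5.11),

$$r_k=\gamma S_{\tau_k}\big(N(q^*)-N(q_k)\big)+O(\sigma_k)=H_k(\xi^*-\xi_k)+O(e_k^2)=H_kv_k+O(e_k^2).$$

Thus $\|g_k\|\le\|r_k\|\le Ce_k$. For $\eta\perp\xi_k$ we get

$$\langle M_k(\delta_k-v_k),\eta\rangle=\big\langle r_k-H_kv_k-\|g_k\|v_k,\ \eta\big\rangle\le Ce_k^2\|\eta\| .$$

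Taking $\eta=\delta_k-v_k$ and using (5.7), we find $\|\delta_k-v_k\|\le Ce_k^2$. By (5.5), $\|\xi_k+\delta_k-\xi^*\|\le Ce_k^2$, and $\delta_k\to0$.

For large $k$ we therefore have $|q_k+q_{\delta_k}|\ge\sqrt2\,\mu_k$, and Lemma 2.2(b) gives

$$R_k(1)\le\frac{\langle H_k\delta_k,\delta_k\rangle}{2(1-\|\delta_k\|/a)}\le\frac35\lambda_k^2 .$$

So $s_k=1$ by Lemma 5.1. Normalizing $\xi_k+\delta_k$ at most doubles its distance from $\xi^*$, whence $e_{k+1}\le Ce_k^2$. The estimate for the times follows from (5.11). □

### 5.3 Verification of the hypotheses

We call $\mathbf z$ *sustainable* if $\mathbf z\in D(\mathbf A)$ and $\mathbf A\mathbf z+\mathbf Bu_{\mathbf z}=0$ for some $u_{\mathbf z}\in L^2(\omega)$ with $|u_{\mathbf z}|<\gamma$. The target $\mathbf z=0$ is an example. An element of $X$ is a *single eigenmode* if both of its components are multiples of the same Dirichlet eigenfunction.

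**Theorem 5.6.** *Let $\omega$ be open and $\mathbf z$ sustainable. Let $\mathcal D$ be the set of $\mathbf y_0\ne\mathbf z$ for which $(\tilde P)$ is feasible and (H3) holds.*

*(a) The set $\mathcal D$ is open in $X$, and it is nonempty if an observability time exists. Its closure contains every $\mathbf y_0$ for which $\tau^*$ is an observability time and some multiplier satisfies $q^*\ne0$ a.e. in $(0,\tau^*)$.*

*(b) Let $\omega=\Omega$. Then $\mathcal D$ is dense in $X$, and (H2) holds for every $\mathbf y_0\neq\mathbf z$ for which $d(\tau^*)$ is not a single eigenmode.*

*In particular, for $\omega=\Omega$ and $\mathbf z=0$, Algorithm 1 converges R-linearly for every $\mathbf y_0$ that is not a single eigenmode, and quadratically for an open and dense set of $\mathbf y_0$.*

*Proof.* For a sustainable target,

$$\mathcal T(t,\xi)=\gamma|q_\xi(t)|-(u_{\mathbf z},q_\xi(t))\ge(\gamma-|u_{\mathbf z}|)\,|q_\xi(t)|. \tag{5.12}$$

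So $G_0$ is nonincreasing in $\tau$. If $\tau^*$ is a simple zero of $q^*$, then $|q^*(t)|\ge c|\tau^*-t|$ nearby. Hence the conditions on $\mathcal T$ in (H2) and (H3) follow from those on $q^*$.

(a) *Openness.* Let $\mathbf y_0\in\mathcal D$ and $\mathbf y_0^j\to\mathbf y_0$. The corresponding functions $G_0^j$ converge to $G_0$ uniformly on $[0,\infty)\times\Sigma$. For small $s>0$, (5.12) gives $G_0(\tau^*-s,\xi^*)>0$. By (5.6) and (5.12),

$$G_0(\tau^*+s,\xi)\le-c\|\xi-\xi^*\|^2-c\int_{\tau^*}^{\tau^*+s}|q_\xi|\,dt\qquad(\xi\in\Sigma).$$

The supremum of the right side over $\Sigma$ is negative, because $q^*(\tau^*)\ne0$. By (2.3) and monotonicity, the perturbed problems are feasible for large $j$, and their minimal times $\tau_j^*$ tend to $\tau^*$.

For large $j$, $\tau_j^*$ is therefore an observability time, and Lemma 2.1 provides multipliers $\xi_j^*$. By (2.2), $E(\xi_j^*)\to0$, so $\xi_j^*\to\xi^*$ by (5.6). The adjoint states converge uniformly. For large $j$ they have no zero in $[0,\tau_j^*]$ and take two linearly independent values there. Thus $\mathbf y_0^j\in\mathcal D$.

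*Approximation.* Let $\tau$ be an observability time. Call $\xi$ *regular* if $q_\xi$ has no zero in $[0,\tau]$ and is not a standing wave there. We claim that regular vectors are dense in $X$.

Fix linearly independent $f_1,f_2\in C_c^\infty(\omega)$. For each $t$, the map $\eta\mapsto(\eta^{f_1}(t),\eta^{f_2}(t))$ takes $X$ onto $\mathbb R^2$. By compactness there is a finite-dimensional subspace $V$ on which it is onto for all $t$ in an open interval $J\supset[0,\tau]$. For any $\xi\in X$, the set

$$\{(t,\eta)\in J\times V:(\xi+\eta)^{f_1}(t)=(\xi+\eta)^{f_2}(t)=0\}$$

is then empty or a smooth manifold of dimension $\dim V-1$. Its projection to $V$ is a null set. Hence the open set of vectors whose adjoint state has no zero in $[0,\tau]$ is dense.

If $q_\xi$ is a standing wave, then the continuous quadratic form

$$\xi^{f_1}(0)(\xi^{f_2})'(0)-\xi^{f_2}(0)(\xi^{f_1})'(0)$$

vanishes. This form is not identically zero, since $\mathbf Bf_1,\mathbf Bf_2,\mathbf A\mathbf Bf_1,\mathbf A\mathbf Bf_2$ are linearly independent. Its zero set is therefore nowhere dense, and the claim follows.

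For regular $\xi\in\Sigma$ consider the initial state

$$\mathbf y_0(\xi)=e^{-\tau\mathbf A}\mathbf z-\gamma S_\tau N(q_\xi).$$

For this state, $\tau$ is feasible and $G_0(\tau,\xi)=0$. By (5.12), $G_0(t,\xi)>0$ for $0\le t<\tau$. So $\tau$ is the minimal time, $\xi$ is a multiplier, and $\mathbf y_0(\xi)\in\mathcal D$. If $\mathbf y_0$ is as in the statement, take $\tau=\tau^*$ and let regular $\xi\in\Sigma$ tend to $\xi^*$. Then $\mathbf y_0(\xi)\to\mathbf y_0$ by Lemma 2.1 and dominated convergence.

(b) Every $\tau>0$ is an observability time, so $(\tilde P)$ is feasible and a multiplier exists. If $t_0$ were a zero of $q^*$ that is not simple, then $e^{t_0\mathbf A}\xi^*$ would be orthogonal to $(0,f)$ and $(f,0)$ for all $f\in C_c^\infty(\Omega)$. This is impossible, since $\xi^*\neq0$. So all zeros are simple, and (a) shows that $\mathcal D$ is dense.

It remains to consider the case that $q^*(t)=\beta(t)\phi$ is a standing wave, with $\beta\not\equiv0$ and $\phi\neq0$. Let $(\phi_j)$ be an orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\kappa_j$. Whenever $(\phi,\phi_j)\ne0$, the wave equation gives $\beta''+\kappa_j\beta=0$ on $[0,\tau^*]$. Only one eigenvalue can occur, so $\phi$ is an eigenfunction. Then $u^*(t)\in\mathbb R\phi$ a.e., and $d(\tau^*)=S_{\tau^*}u^*$ is a single eigenmode.

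The last assertion follows from Theorems 5.4 and 5.5, since $d\equiv-\mathbf y_0$ for $\mathbf z=0$. □

## 6 Concluding remarks

Theorem 5.2 applies to every feasible problem, but we prove no rate when $\tau^*$ is not an observability time, or when the optimal adjoint state is a standing wave or has a zero that is not simple. For $\omega\ne\Omega$ the adjoint state can vanish on a time interval, and we do not claim that (H2) is generic in that case. We also do not know whether a faster reduction of $\mu_k$ gives superlinear convergence under (H2) alone.

All results are in function space and assume that the linear systems and the scalar equations for $\tau_k$ are solved exactly. No numerical experiments are reported. A discrete version of the uniform estimates would require an observability inequality that is uniform in the mesh size.
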